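# ON FOURIER SERIES WITH SQUARE FREQUENCIES AND THE BOUNDED CONTROL OF FLEXIBLE BEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a logarithmic weight, the states of a linear, undamped Euler–Bernoulli beam that one bounded input can bring to rest. The beam may be nonuniform, with smooth positive coefficients, and may carry a hub and a tip mass. The analysis rests on a new inequality for Fourier series. Specifically, *(i)* we prove that

$$\Big\|\sum_{n\le N}a_ne^{2\pi in^2t}\Big\|_{L_4[0,1]}\le C(\log N)^{1/2}\Big(\sum_{n\le N}|a_n|^2\Big)^{1/2}$$

for all $N\ge2$ and all complex coefficients, which settles a conjecture of Bourgain and gives Rudin's $\Lambda(p)$ conjecture for the squares up to a logarithm, *(ii)* we deduce that a motion in the first $N$ modes of the beam can be stopped in any prescribed time, without spillover, by an input whose peak is $O(\log N)$ times the least possible $L_2$ norm, and *(iii)* we show that, on logarithmically weighted state spaces, the minimum time problem with an exact terminal constraint has a solution, and that its value is continuous and is approximated uniformly on bounded sets by modal truncation.

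## KEY WORDS

bounded controls, flexible beams, minimum time problems, approximation theory, $\Lambda(p)$ sets, sieve methods.

## 1. INTRODUCTION

This paper grew out of the slewing problems of Baker and Polak [Bak.1], in which a motor of limited output turns a flexible beam. Their controls are bounded pointwise, their analysis takes place in $L_2$, and their computations require the beam to end at rest only within a tolerance. Other treatments of minimum time slewing [Ben.1, Sin.1] retain finitely many modes. One would like to know from which states the exact problem is feasible, and whether the approximate problems behave uniformly as modes are added and the tolerance is removed. We study these questions for linear beams without damping.

For inputs in $L_2$, feasibility is decided by the inequalities of Ingham and Haraux [Ing.1, Har.1]; see [Zuy.1] for a recent treatment of a rotating beam. For bounded inputs one needs, by duality, a lower bound on the $L_1$ norm of a sum of exponentials with the frequencies of the beam. After a change of time scale, these frequencies lie within a bounded distance of perfect squares. This leads to the smallest constant $K(N)$ such that

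$$\|f\|_4\le K(N)\|f\|_2\quad\text{for all }f(t)=\sum_{n\le N}a_ne^{2\pi in^2t}.\tag{1.1}$$

The problem goes back to Rudin [Rud.1], who conjectured that $\|f\|_p\le C_p\|f\|_2$ for every $p<4$. At $p=4$, equal coefficients give $K(N)\ge c(\log N)^{1/4}$. Bourgain conjectured that $K(N)$ is bounded by a power of $\log N$; see [Bou.1] and the survey [Cil.1]. Córdoba proved Rudin's inequality for positive, nonincreasing coefficients (see [Cil.1]). For general coefficients, the best earlier bound known to us comes from counting representations as a sum of two squares:

$$K(N)\le\exp(C\log N/\log\log N).\tag{1.2}$$

When one can also integrate over a space variable, an $L_4$ estimate of Zygmund holds without loss, and it is used for control purposes in [Bur.1]. A scalar input offers no such variable.

Our main result, Theorem 3.3, gives $K(N)\le C(\log N)^{1/2}$. The proof detects squares by Legendre symbols, as in Heath-Brown's square sieve [Hea.1], and weights primes by their logarithms, as in Gallagher's larger sieve [Gal.1]. Character sums and the larger sieve were combined earlier to bound sumsets contained in the squares [Gya.1]. We apply them to the function $|f|$, matching the size of the primes to the height of a level set. A level-dependent choice of averaging operator also appears in Ledoux's proof of improved Sobolev inequalities [Led.1].

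Section 2 formulates the control problems. Section 3, which can be read on its own, proves the inequality. Section 4 derives controllability with bounded inputs, and Section 5 treats the minimum time problem and its approximations. Section 6 applies these results to nonuniform beams, whose frequencies are computed in the Appendix.

## 2. FORMULATION OF THE CONTROL PROBLEMS

We consider a rigid mode and infinitely many oscillators, driven by one real input:

$$\ddot\theta=u,\qquad \ddot y_n+\omega_n^2y_n=b_nu,\quad n=1,2,\dots\tag{2.1}$$

**Assumption 2.1.**

*(i)* $0<\omega_1<\omega_2<\cdots$, and $b_n\ne0$ for all $n$.

*(ii)* There are $\gamma>0$ and integers $m_n\ge0$, strictly increasing for large $n$, such that $\delta_n\triangleq\omega_n-\gamma m_n^2$ is bounded. □

This assumption is in force in Sections 4 and 5. Let $\Omega\triangleq\dot\theta$ and $\zeta_n\triangleq(\dot y_n+i\omega_ny_n)/b_n$, so that $\dot\zeta_n=i\omega_n\zeta_n+u$. For $s\in\mathbb R$, let $X_s$ be the real Hilbert space of states $z=(\theta,\Omega,\zeta)$ with

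$$|z|_s^2\triangleq\theta^2+\Omega^2+\sum_n|\zeta_n|^2\log^{2s}(e+\omega_n)<\infty.\tag{2.2}$$

We write $\Pi_R$ for the projection that deletes the modes with $\omega_n>R$. The free motion is

$$S(t)z=(\theta+t\Omega,\ \Omega,\ (e^{i\omega_nt}\zeta_n)_n).$$

Under the input $u$, the state at time $T$ is $S(T)(z-L_Tu)$, where

$$L_Tu\triangleq\Big(\int_0^Ttu\,dt,\ -\int_0^Tu\,dt,\ \Big(-\int_0^Te^{-i\omega_nt}u\,dt\Big)_n\Big).\tag{2.3}$$

We say that $u$ *stops* $z$ in time $T$ if $L_Tu=z$. With $G(T)$ the closed unit ball of $L_\infty[0,T]$, the minimum time problem is

$$\mathbf{MTP}:\quad T^*(z)\triangleq\inf\{T\ge0\mid L_Tu=z\text{ for some }u\in G(T)\}.\tag{2.4}$$

A *costate* is a vector $\eta=(\alpha_1,\alpha_0,c)$, with $\alpha_1,\alpha_0$ real and only finitely many of the complex numbers $c_n$ nonzero. Its norms are given by (2.2). We define

$$\langle\eta,z\rangle\triangleq\alpha_1\theta+\alpha_0\Omega+\operatorname{Re}\sum_n\bar c_n\zeta_n,\qquad \phi_\eta(t)\triangleq\alpha_1t-\alpha_0-\operatorname{Re}\sum_nc_ne^{i\omega_nt},\tag{2.5a}$$

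so that

$$\langle\eta,L_Tu\rangle=\int_0^Tu\,\phi_\eta\,dt.\tag{2.5b}$$

## 3. AN INEQUALITY FOR SQUARE FREQUENCIES

In this section, functions have period 1, norms are taken over $[0,1]$, and $c,C$ denote positive absolute constants. Let $e(t)\triangleq e^{2\pi it}$, and let

$$f(t)=\sum_{n=0}^Na_ne(n^2t),\qquad D(f)\triangleq\Big(\sum_{n=0}^N|a_n|^2\log^2(n+2)\Big)^{1/2}.\tag{3.1}$$

For a prime $p$, define

$$E_pg(t)\triangleq\frac1p\sum_{r=0}^{p-1}g(t+r/p).\tag{3.2}$$

This operator keeps the Fourier coefficients $\hat g(k)$ with $p\mid k$ and deletes all the others.

We first show that a large value of $|f|$ forces these averages to be large.

**Lemma 3.1.** For every odd prime $p$ and every $t$,

$$|f(t)|\le2\sqrt p\;E_p|f|(t).\tag{3.3}$$

**Proof.** Let $\chi$ be the Legendre symbol modulo $p$. The Gauss sum $\tau\triangleq\sum_r\chi(r)e(r/p)$ has modulus $\sqrt p$, and $\sum_r\chi(r)e(rk/p)=\chi(k)\tau$ for every integer $k$. Now $\chi(n^2)$ equals 1 if $p\nmid n$, and 0 otherwise. Hence

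$$\frac1\tau\sum_r\chi(r)f(t+r/p)=\sum_{p\nmid n}a_ne(n^2t),\qquad E_pf(t)=\sum_{p\mid n}a_ne(n^2t).$$

Adding these identities and taking absolute values gives $|f(t)|\le(\sqrt p+1)E_p|f|(t)$. □

The frequencies of $|f|$ need not be squares, but $|f|$ retains the logarithmic smoothness of $f$.

**Lemma 3.2.** The function $g\triangleq|f|$ satisfies

$$\sum_{k\ne0}|\hat g(k)|^2\log^2|k|\le CD(f)^2.\tag{3.4}$$

**Proof.** Let $\nu(h)\triangleq h^{-1}(1+\log(1/h))$, and define the even sequence

$$w(k)\triangleq\int_0^1|e(kh)-1|^2\nu(h)\,dh.$$

Let $k\ge1$. Using $|e(kh)-1|\le\min\{2\pi kh,2\}$ and splitting the integral at $1/k$, we obtain $w(k)\le C(1+\log k)^2$.

For a lower bound, note that $\nu$ decreases and that $|e(kh)-1|^2$ has mean 2 on each interval $[(j-1)/k,j/k]$. Hence

$$w(k)\ge2\sum_{j=1}^k\frac{1+\log(k/j)}j\ge c(1+\log k)^2,$$

where the terms with $j\le\sqrt k$ suffice for the last inequality.

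Since $|g(t+h)-g(t)|\le|f(t+h)-f(t)|$, Parseval's identity yields

$$\begin{aligned}\sum_kw(k)|\hat g(k)|^2&=\int_0^1\|g(\cdot+h)-g\|_2^2\,\nu(h)\,dh\\&\le\int_0^1\|f(\cdot+h)-f\|_2^2\,\nu(h)\,dh=\sum_{n\ge1}w(n^2)|a_n|^2.\end{aligned}$$

The two bounds on $w$ now give (3.4). □

**Theorem 3.3.** Every $f$ of the form (3.1) satisfies

$$\|f\|_4^2\le C\,\|f\|_1\,D(f).\tag{3.5a}$$

Consequently, for $N\ge2$,

$$\|f\|_4\le C(\log N)^{1/2}\|f\|_2,\qquad\|f\|_2\le C(\log N)^{1/2}\|f\|_1.\tag{3.5b}$$

**Proof.** By homogeneity we may assume that $g\triangleq|f|$ has integral 1. For $j\ge1$, let $P_j$ be the set of primes in $(4^j,4^{j+1}]$. The prime number theorem, with Bertrand's postulate for small $j$, gives

$$\sum_{p\in P_j}\log p\ge c\,4^j.\tag{3.6a}$$

Define

$$h_j\triangleq\sum_{p\in P_j}(\log p)(E_pg-1).\tag{3.6b}$$

We will *(a)* bound these functions in $L_2$, *(b)* show that $h_j$ is large on a level set of $g$, and *(c)* sum over the levels.

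*(a)* We have $\hat h_j(0)=0$, and for $k\ne0$,

$$\hat h_j(k)=v_j(k)\hat g(k),\qquad v_j(k)\triangleq\sum_{p\in P_j,\ p\mid k}\log p.$$

The sets $P_j$ are disjoint, and the product of the distinct primes dividing $k$ is at most $|k|$. Hence $\sum_jv_j(k)\le\log|k|$, and so $\sum_jv_j(k)^2\le\log^2|k|$. By Lemma 3.2,

$$\sum_{j\ge1}\|h_j\|_2^2\le\sum_{k\ne0}|\hat g(k)|^2\log^2|k|\le CD(f)^2.\tag{3.6c}$$

*(b)* Suppose that $g(t)\ge2^{j+3}$. For $p\in P_j$ we have $2\sqrt p\le2^{j+2}$, so Lemma 3.1 gives $E_pg(t)\ge2$. This holds for every $p\in P_j$, and therefore $h_j(t)\ge c4^j$ by (3.6a). Chebyshev's inequality gives

$$\operatorname{meas}\{g\ge2^{j+3}\}\le C\,16^{-j}\|h_j\|_2^2.\tag{3.6d}$$

*(c)* Divide $[0,1]$ into the set where $g<16$ and the sets where $2^{j+3}\le g<2^{j+4}$, $j\ge1$. By (3.6c) and (3.6d),

$$\int_0^1g^4\,dt\le16^4+\sum_{j\ge1}16^{j+4}\operatorname{meas}\{g\ge2^{j+3}\}\le16^4+CD(f)^2.$$

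Since $D(f)\ge(\log2)\|f\|_2\ge\log2$, this proves (3.5a).

Finally, $D(f)\le\log(N+2)\|f\|_2$. The first inequality in (3.5b) follows from $\|f\|_1\le\|f\|_2$. The second follows from Hölder's inequality in the form

$$\|f\|_2^3\le\|f\|_1\|f\|_4^2.\tag{3.7}$$

□

For the control problem we need a weighted version.

**Corollary 3.4.** Every $f$ of the form (3.1) satisfies

$$\|f\|_4^2\le C\sum_n|a_n|^2\log(n+2).\tag{3.8}$$

**Proof.** Let $f_0\triangleq a_0$, and for $j\ge1$ let $f_j$ contain the terms with $2^{j-1}\le n^2<2^j$. The Littlewood–Paley inequality [Zyg.1, Chap. XV] and the triangle inequality give

$$\|f\|_4^2\le C\Big\|\sum_j|f_j|^2\Big\|_2\le C\sum_j\|f_j\|_4^2.$$

Apply (3.5a) to each $f_j$, noting that $\log(n+2)$ is comparable to $j+1$ in the $j$th block. □

Taking coefficients equal to 0 or 1 gives an arithmetic consequence.

**Corollary 3.5.** Let $A$ be a set of perfect squares in $[1,H]$, with $H\ge2$. Then the equation $s_1+s_2=s_3+s_4$ has at most $C|A|^2\log^2H$ solutions in $A$, and

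$$|A+A|\ge c|A|^2/\log^2H.$$

**Proof.** The number of solutions is $\|\sum_{s\in A}e(st)\|_4^4$, which Theorem 3.3 bounds from above. By the Cauchy–Schwarz inequality, it is at least $|A|^4/|A+A|$. □

Thus the bound $|A|^{2+o(1)}$ on the number of solutions, conjectured by Chang [Cha.1, Cil.1], holds whenever $\log H=|A|^{o(1)}$.

## 4. CONTROLLABILITY WITH BOUNDED INPUTS

From now on, constants may depend on the sequence $(\omega_n)$ and on the time $T$, but not on $R$, $\eta$ or $z$. Lebesgue norms are taken over $[0,T]$ unless another interval is shown.

We use the following theorem [Ing.1, Har.1]. If $(\lambda_n)_{n\in\mathbb Z}$ is real and strictly increasing, and $\lambda_{n+1}-\lambda_n\to\infty$ as $|n|\to\infty$, then the functions $e^{i\lambda_nt}$ form a Riesz sequence in $L_2[0,T]$ for every $T>0$. That is, the norm of a linear combination is comparable to the $\ell_2$ norm of its coefficients.

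**Lemma 4.1.** For every $T>0$ there are $c,C>0$ such that every costate satisfies

$$c|\eta|_0\le\|\phi_\eta\|_2\le C|\eta|_0,\tag{4.1a}$$

$$\|\phi_\eta\|_4\le C|\eta|_{1/2}.\tag{4.1b}$$

**Proof.** By Assumption 2.1, $\omega_{n+1}-\omega_n\to\infty$. Setting $\omega_{-n}\triangleq-\omega_n$, we see that the functions $1$ and $e^{i\omega_nt}$, $n\ne0$, form a Riesz sequence on every interval.

The function $t$ is not in their closed span. Otherwise $t=d_0+\sum_{n\ne0}d_ne^{i\omega_nt}$ on $[0,T]$, with $d\in\ell_2$. Translating by $T/2$ and subtracting, we would obtain

$$T/2=\sum_{n\ne0}d_n(e^{i\omega_nT/2}-1)e^{i\omega_nt}\quad\text{on }[0,T/2],$$

contrary to the Riesz property on that interval. Hence adjoining $t$ preserves the Riesz property, which proves (4.1a).

Next, choose $n_0$ such that the $m_n$ are strictly increasing for $n\ge n_0$, and let $\delta\triangleq\sup_n|\delta_n|$. Then

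$$\sum_{n\ge n_0}c_ne^{i\omega_nt}=\sum_{l=0}^\infty\frac{(it)^l}{l!}\sum_{n\ge n_0}c_n\delta_n^le^{i\gamma m_n^2t}.$$

The inner sums have period $2\pi/\gamma$, and $\log(m_n+2)\le C\log(e+\omega_n)$. By Corollary 3.4, the $l$th inner sum has $L_4$ norm at most $C\delta^l|\eta|_{1/2}$. Summing over $l$ gives $Ce^{\delta T}|\eta|_{1/2}$. The remaining terms of $\phi_\eta$ are bounded by $C|\eta|_0$. □

The next lemma bounds the low modes of a costate, however large its other modes may be. This is what excludes spillover.

**Lemma 4.2.** For every $T>0$ there is a $C$ such that, for all $R\ge2$ and all costates $\eta$,

$$|\Pi_R\eta|_0\le C(\log R)\|\phi_\eta\|_1.\tag{4.2}$$

**Proof.** The left side increases with $R$, so it suffices to consider $R\ge\max\{2,2/T\}$. Let $V\triangleq\|\phi_\eta\|_1$ and $I\triangleq[0,T/2]$. Fix a smooth function $\mu\ge0$, supported in $[0,1]$ and with integral 1, and define

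$$\psi(t)\triangleq\int_0^1\mu(r)\phi_\eta(t+r/R)\,dr.$$

Then $\psi=\phi_{\tilde\eta}$, where

$$\tilde\alpha_1=\alpha_1,\qquad|\tilde\alpha_0-\alpha_0|\le|\alpha_1|/R,\qquad\tilde c_n=c_n\int_0^1\mu(r)e^{i\omega_nr/R}\,dr.$$

For $\omega_n\le R$, the last integral has real part at least $\cos1>1/2$. Hence

$$|\Pi_R\eta|_0\le2|\tilde\eta|_0.\tag{4.3a}$$

From the definition of $\psi$, we have $\|\psi\|_{L_1(I)}\le V$ and $|\psi'|\le CR^2V$ on $I$. The derivative $\psi'$ corresponds to the costate $(0,-\tilde\alpha_1,(i\omega_n\tilde c_n)_n)$. Therefore (4.1a), applied on $I$, gives

$$\sum_n\omega_n^2|\tilde c_n|^2\le CR^4V^2.$$

When $\omega_n>R^4$, we have $\log(e+\omega_n)\le\omega_n\le\omega_n^2/R^4$. Splitting the modes at $R^4$ thus yields

$$|\tilde\eta|_{1/2}^2\le C(\log R)|\tilde\eta|_0^2+CV^2.\tag{4.3b}$$

Now apply Hölder's inequality (3.7) and Lemma 4.1 to $\psi$ on $I$:

$$|\tilde\eta|_0^3\le CV|\tilde\eta|_{1/2}^2\le CV\big((\log R)|\tilde\eta|_0^2+V^2\big).$$

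Either $|\tilde\eta|_0\le V$, or division by $|\tilde\eta|_0^2$ gives $|\tilde\eta|_0\le C(\log R)V$. In both cases (4.3a) implies (4.2). □

**Theorem 4.3.** Suppose that Assumption 2.1 holds, and let $T>0$.

*(i)* If $R\ge2$ and $z=\Pi_Rz$, then $z$ is stopped in time $T$ by an input with

$$\|u\|_\infty\le C(\log R)|z|_0.\tag{4.4a}$$

*(ii)* If $s>1$, then every $z\in X_s$ is stopped in time $T$ by an input with

$$\|u\|_\infty\le C_s|z|_s.\tag{4.4b}$$

*(iii)* For every $s>1$,

$$X_s\subset L_T(L_\infty)\subset L_T(L_2)=X_0\subset L_T(L_{4/3})\subset X_{-1/2}.\tag{4.4c}$$

**Proof.** *(i)* By Lemma 4.2,

$$|\langle\eta,z\rangle|\le|\Pi_R\eta|_0|z|_0\le C(\log R)|z|_0\|\phi_\eta\|_1.$$

By the Hahn–Banach theorem, the functional $\phi_\eta\mapsto\langle\eta,z\rangle$ extends to real $L_1[0,T]$ with the same bound. It is therefore represented by a real function $u$ satisfying (4.4a). By (2.5b), $L_Tu=z$.

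*(ii)* Let $R_j\triangleq\exp(2^j)$, $z_0\triangleq\Pi_{R_0}z$, and $z_j\triangleq(\Pi_{R_j}-\Pi_{R_{j-1}})z$ for $j\ge1$. Then $|z_j|_0\le2^{-(j-1)s}|z|_s$. By *(i)*, $z_j$ is stopped by an input $u_j$ with

$$\|u_j\|_\infty\le C\,2^j2^{-(j-1)s}|z|_s.$$

Since $s>1$, the series $\sum_ju_j$ converges in $L_\infty$. Its sum stops $z$ and satisfies (4.4b).

*(iii)* By (2.5b), the upper bound in (4.1a) gives $|L_Tu|_0\le C\|u\|_2$. Likewise, (4.1b) gives $|L_Tu|_{-1/2}\le C\|u\|_{4/3}$. The lower bound in (4.1a), with the argument of *(i)* carried out in $L_2$, gives $X_0\subset L_T(L_2)$. The first inclusion is *(ii)*. □

With (1.2) in place of Theorem 3.3, the same reasoning would give only $\exp(C\log R/\log\log R)$ in (4.4a).

## 5. APPROXIMATION THEORY

Let $R_k\to\infty$, and let $\varepsilon_k\ge0$ tend to zero. We retain the modes with frequency at most $R_k$ and, following [Bak.1], relax the terminal constraint:

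$$\mathbf{MTP}_k:\quad T_k(z)\triangleq\inf\{T\ge0\mid|\Pi_{R_k}S(T)(z-L_Tu)|_0\le\varepsilon_k\text{ for some }u\in G(T)\}.\tag{5.1}$$

Clearly $T_k(z)\le T^*(z)$. We extend every input by zero beyond its final time.

**Lemma 5.1.** Suppose that $z_k\to z$ coordinatewise, that $\tau_k\to\tau<\infty$, that $u_k\in G(\tau_k)$, and that each coordinate of $S(\tau_k)(z_k-L_{\tau_k}u_k)$ tends to zero. Then $(u_k)$ has weak* accumulation points in $L_\infty$. Each of them belongs to $G(\tau)$ and stops $z$.

**Proof.** The inputs are uniformly bounded and supported in a common bounded interval, so weak* convergent subsequences exist. Any limit is bounded by 1 and vanishes beyond $\tau$. Each coordinate in (2.3) is the integral of the input against a fixed continuous function, so we may pass to the limit in it. □

**Theorem 5.2.** Suppose that Assumption 2.1 holds, and let $s>1$.

*(i)* For every $z=(\theta,\Omega,\zeta)\in X_s$, the problems $\mathbf{MTP}$ and $\mathbf{MTP}_k$ have solutions, and

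$$c\|\zeta\|_{\ell_2}-1\le T^*(z)\le C_s(1+|z|_s).\tag{5.2a}$$

If $z=\Pi_Rz$ with $R\ge2$, then

$$T^*(z)\le C(1+(\log R)|z|_0).\tag{5.2b}$$

*(ii)* The function $T^*$ is continuous on $X_s$.

*(iii)* The functions $T_k$ converge to $T^*$ uniformly on bounded subsets of $X_s$. For fixed $z\in X_s$, every weak* accumulation point of optimal inputs for the problems $\mathbf{MTP}_k$ is optimal for $\mathbf{MTP}$.

**Proof.** *(i)* We spread the task over $K$ unit intervals. For $j=0,\dots,K-1$, let

$$\lambda_j\triangleq\frac{4K-2-6j}{K(K+1)},\qquad z^j\triangleq\big(\theta/K,\ \lambda_j\Omega,\ (e^{i\omega_nj}\zeta_n/K)_n\big).$$

Then $\sum_j\lambda_j=1$, $\sum_jj\lambda_j=0$ and $|\lambda_j|\le4/K$. In particular, $|z^j|_s\le4|z|_s/K$.

By Theorem 4.3, there are inputs $v_j$ on $[0,1]$ with $L_1v_j=z^j$ and $\|v_j\|_\infty\le4C_s|z|_s/K$. Define $u(t)\triangleq v_j(t-j)$ on $[j,j+1)$. By (2.3),

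$$L_Ku=\sum_j(\theta/K-j\lambda_j\Omega,\ \lambda_j\Omega,\ \zeta/K)=z.$$

This input belongs to $G(K)$ once $K\ge4C_s|z|_s$, which proves the upper bound in (5.2a). Using (4.4a) in place of (4.4b) gives (5.2b).

Lemma 5.1, applied to a minimizing sequence, shows that $\mathbf{MTP}$ has a solution. The same compactness argument applies to $\mathbf{MTP}_k$.

For the lower bound, recall that $L_1:L_2\to X_0$ is bounded. Hence each unit interval of an admissible input contributes to $\zeta$ a vector of $\ell_2$ norm at most $C$, and so $\|\zeta\|_{\ell_2}\le C(T^*(z)+1)$.

*(ii)* Let $z_k\to z$ in $X_s$. Lemma 5.1 gives $\liminf T^*(z_k)\ge T^*(z)$.

For the opposite inequality, start at $z_k$ and apply an input that is optimal for $z$. The resulting state is $S(T^*(z))(z_k-z)$, which tends to zero in $X_s$. Given $h>0$, Theorem 4.3*(ii)* stops this state by an input in $G(h)$ for all large $k$. Hence $\limsup T^*(z_k)\le T^*(z)+h$.

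*(iii)* Suppose that the convergence is not uniform. Then, along a subsequence, there are states $z_k$, bounded in $X_s$, with $T^*(z_k)-T_k(z_k)\ge h>0$.

Choose $s'\in(1,s)$. The embedding of $X_s$ in $X_{s'}$ is compact, so we may assume that $z_k\to z$ in $X_{s'}$. By *(ii)*, $T^*(z_k)\to T^*(z)$. By Lemma 5.1, $\liminf T_k(z_k)\ge T^*(z)$, which is a contradiction.

The assertion about inputs now follows from Lemma 5.1. □

## 6. SLEWING OF NONUNIFORM BEAMS

Let the mass density $\rho$ and the bending stiffness $B$ be positive $C^\infty$ functions on $[0,1]$, and let $M\ge0$ be the tip mass. The transverse displacement $y$, which includes the rigid rotation, satisfies

$$\rho y_{tt}+(By_{xx})_{xx}=0,\tag{6.1a}$$

$$y(t,0)=0,\qquad y_{xx}(t,1)=0,\qquad My_{tt}(t,1)=(By_{xx})_x(t,1).\tag{6.1b}$$

The input is either the torque on a hub of inertia $J\ge0$,

$$Jy_{xtt}(t,0)-B(0)y_{xx}(t,0)=u(t),\tag{6.1c}$$

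or, as in [Bak.1], the angular acceleration of the hub,

$$y_{xtt}(t,0)=u(t).\tag{6.1d}$$

The following lemma is proved in the Appendix.

**Lemma 6.1.** With either input, the modal expansion of the beam has the form (2.1) and satisfies Assumption 2.1. Moreover, $\omega_n=O(n^2)$. □

**Theorem 6.2.** Theorems 4.3 and 5.2 hold for each of these beams. Furthermore, let $T>0$.

*(i)* Suppose that $z$ involves only the rigid mode and the first $N\ge2$ flexible modes. Then it is stopped in time $T$ by an input with

$$\|u\|_\infty\le C(\log N)\min\{\|v\|_2\mid L_Tv=z\},\tag{6.2}$$

where $C$ depends only on the beam and on $T$.

*(ii)* The exponent $4/3$ in (4.4c) is sharp: if $1\le q<4/3$, then $L_T(L_q)$ is not contained in $X_s$ for any real $s$.

**Proof.** The first assertion follows from Lemma 6.1.

*(i)* Apply (4.4a) with $R=\max\{2,\omega_N\}$, and use $|z|_0\le C\|v\|_2$.

*(ii)* Let $q'>4$ be the conjugate exponent. By the closed graph theorem and (2.5b), such an inclusion would imply $\|\phi_\eta\|_{q'}\le C|\eta|_{-s}$ for all costates.

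Take $c_n=1$ for $n\le N$, with all other coordinates zero. Then $|\phi_\eta|\ge N/2$ on $[0,1/\omega_N]$, and so $\|\phi_\eta\|_{q'}\ge cN^{1-2/q'}$ for large $N$. On the other hand, $|\eta|_{-s}\le CN^{1/2}(\log N)^{|s|}$. Since $1-2/q'>1/2$, this is a contradiction. □

## 7. CONCLUSION

We have proved that the $L_4$ norm of a trigonometric polynomial with frequencies among the first $N$ squares exceeds its $L_2$ norm by at most a factor $C(\log N)^{1/2}$. For linear undamped beams, it follows that requiring a bounded input instead of a square integrable one costs at most a logarithm of the number of excited modes.

The best exponent of $\log N$ in (1.1) lies between $1/4$ and $1/2$, and we have not determined it. Rudin's conjecture without a logarithm is not proved here. Nor do we know whether Theorem 4.3*(ii)* holds with $s=0$. For $\omega_n=n^2$, that statement would give $\|f\|_2\le C\|f\|_1$ in (3.5b), which to our knowledge is open. Our results do not cover the damping and centrifugal terms of the model in [Bak.1].

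## 8. APPENDIX: THE MODES OF THE BEAM

We prove Lemma 6.1 by standard methods, in four steps.

*(a) Modal equations.* Let

$$(\psi,\chi)\triangleq\int_0^1\rho\psi\bar\chi\,dx+M\psi(1)\bar\chi(1)+J\psi'(0)\bar\chi'(0),$$

with $J=0$ in case (6.1d). The form $\int_0^1B\psi''\bar\chi''\,dx$, with the essential boundary conditions at $x=0$, defines a self-adjoint operator with compact resolvent for this scalar product. Its eigenfunctions with frequency $\omega=\beta^2>0$ satisfy

$$(B\psi'')''=\beta^4\rho\psi,\qquad\psi(0)=\psi''(1)=0,\qquad B(1)\psi'''(1)+M\beta^4\psi(1)=0.\tag{A.1}$$

The fourth boundary condition is $B(0)\psi''(0)+J\beta^4\psi'(0)=0$ in case (6.1c), and $\psi'(0)=0$ in case (6.1d). Let $\psi_n$ be real orthonormal eigenfunctions.

In case (6.1c), the function $x$ spans the rigid mode. Integration by parts gives (2.1), with

$$\theta=(y,x),\qquad y_n=(y,\psi_n),\qquad b_n=\psi_n'(0).$$

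In case (6.1d), it gives (2.1) with

$$\theta=y_x(t,0),\qquad y_n=(y-x\theta,\psi_n),\qquad b_n=-(x,\psi_n)=-B(0)\psi_n''(0)/\omega_n^2.$$

The minimax principle, applied to $n+1$ disjoint bumps of width comparable to $1/n$, gives $\omega_n=O(n^2)$.

*(b) Every mode is simple and controlled.* In either case, $b_n=0$ would imply $\psi_n(0)=\psi_n'(0)=\psi_n''(0)=0$. Then $(B\psi_n'')'(0)\ne0$, and we may take it to be positive. The functions $\psi_n$, $\psi_n'$, $B\psi_n''$ and $(B\psi_n'')'$ satisfy a cyclic first order system with positive coefficients. Hence they are all positive on $(0,1]$, contrary to $\psi_n''(1)=0$.

Thus $b_n\ne0$. The eigenvalues are also simple, since an eigenspace of dimension two would contain an eigenfunction whose input coefficient vanishes.

*(c) Location of the frequencies.* Let

$$\kappa\triangleq(\rho/B)^{1/4},\qquad\ell(x)\triangleq\int_0^x\kappa,\qquad\ell_1\triangleq\ell(1).$$

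After a Liouville transformation, Birkhoff's theorem [Nai.1, §4] provides, for large $\beta$, a fundamental system $\Psi_\sigma$, $\sigma\in\{\pm1,\pm i\}$, for the differential equation in (A.1), such that

$$\Psi_\sigma^{(j)}(x)=(\sigma\beta\kappa(x))^jr(x)e^{\sigma\beta\ell(x)}(1+O(1/\beta)),\qquad j=0,1,2,3.\tag{A.2}$$

These estimates are uniform in $x$, and $r$ is a fixed smooth positive function. Write an eigenfunction as

$$\psi=c_+\Psi_i+c_-\Psi_{-i}+c_0\Psi_{-1}+c_1e^{-\beta\ell_1}\Psi_1,$$

normalized so that its largest coefficient has modulus 1.

Let $j_0=2$ in case (6.1c) with $J=0$, and $j_0=1$ otherwise. Let $j_1=3$ if $M=0$, and $j_1=0$ otherwise. Dividing each boundary condition by its leading power of $\beta$, we find that

$$c_+i^{-j}+c_-i^j+c_0=O(1/\beta),\qquad j=0,\ j_0,\tag{A.3a}$$

$$c_+i^je^{i\beta\ell_1}+c_-i^{-j}e^{-i\beta\ell_1}+c_1=O(1/\beta),\qquad j=2,\ j_1.\tag{A.3b}$$

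Eliminating $c_0$ and $c_1$ gives

$$c_-=i^{-j_0}c_++O(1/\beta),\qquad c_+e^{2i\beta\ell_1}=i^{-2-j_1}c_-+O(1/\beta).$$

All four coefficients are $O(|c_+|+1/\beta)$, so $|c_+|$ is bounded away from zero. Therefore $e^{8i\beta\ell_1}=1+O(1/\beta)$. If $m_n$ is the integer nearest to $4\ell_1\beta_n/\pi$, then

$$\beta_n=\frac{\pi m_n}{4\ell_1}+O(1/\beta_n),\qquad\omega_n=\Big(\frac\pi{4\ell_1}\Big)^2m_n^2+O(1).\tag{A.4}$$

*(d) The integers $m_n$ are eventually distinct.* Suppose that two eigenfunctions $\psi$ and $\tilde\psi$, with different large eigenvalues, give the same integer. Normalize both so that $c_+=1$. By (A.2)–(A.4), $\psi-\tilde\psi=O(1/\beta)$ uniformly.

The boundary conditions show that $M\psi(1)$ and $J\psi'(0)$ are $O(1/\beta)$, and the same holds for $\tilde\psi$. In the integral of $\rho|\psi|^2$, the decaying exponentials and the oscillating cross term contribute $o(1)$. Hence

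$$(\psi,\tilde\psi)=2\int_0^1\rho r^2\,dx+o(1),$$

which contradicts orthogonality for large $\beta$. The nondecreasing sequence $m_n$ is therefore strictly increasing for large $n$. □

## 9. REFERENCES

[Bak.1] T. E. BAKER and E. POLAK, *On the optimal control of systems described by evolution equations*, Memo UCB/ERL M89/113, University of California, Berkeley, 1989, revised 1992.

[Ben.1] J. BEN-ASHER, J. A. BURNS and E. M. CLIFF, *Time optimal slewing of flexible spacecraft*, Proc. 26th IEEE Conference on Decision and Control, 1987, pp. 524–528.

[Bou.1] J. BOURGAIN, *On Λ(p)-subsets of squares*, Israel J. Math., Vol. 67, 1989, pp. 291–311.

[Bur.1] N. BURQ and H. ZHU, *Observability of Schrödinger propagators on tori in rough settings*, arXiv:2509.23965, 2025.

[Cha.1] M.-C. CHANG, *On problems of Erdős and Rudin*, J. Funct. Anal., Vol. 207, 2004, pp. 444–460.

[Cil.1] J. CILLERUELO and A. GRANVILLE, *Lattice points on circles, squares in arithmetic progressions and sumsets of squares*, in Additive Combinatorics, CRM Proc. Lecture Notes 43, Amer. Math. Soc., 2007, pp. 241–262; arXiv:math/0608109.

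[Gal.1] P. X. GALLAGHER, *A larger sieve*, Acta Arith., Vol. 18, 1971, pp. 77–81.

[Gya.1] K. GYARMATI, *On a problem of Diophantus*, Acta Arith., Vol. 97, 2001, pp. 53–65.

[Har.1] A. HARAUX, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl., Vol. 68, 1989, pp. 457–465.

[Hea.1] D. R. HEATH-BROWN, *The square sieve and consecutive square-free numbers*, Math. Ann., Vol. 266, 1984, pp. 251–259.

[Ing.1] A. E. INGHAM, *Some trigonometrical inequalities with applications to the theory of series*, Math. Z., Vol. 41, 1936, pp. 367–379.

[Led.1] M. LEDOUX, *On improved Sobolev embedding theorems*, Math. Res. Lett., Vol. 10, 2003, pp. 659–669.

[Nai.1] M. A. NAIMARK, *Linear Differential Operators, Part I*, Ungar, New York, 1967.

[Rud.1] W. RUDIN, *Trigonometric series with gaps*, J. Math. Mech., Vol. 9, 1960, pp. 203–227.

[Sin.1] G. SINGH, P. T. KABAMBA and N. H. McCLAMROCH, *Planar, time-optimal, rest-to-rest slewing maneuvers of flexible spacecraft*, J. Guidance, Control, Dyn., Vol. 12, 1989, pp. 71–81.

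[Zuy.1] A. ZUYEV and E. TRÉLAT, *Polynomial turnpike property for a class of infinite-dimensional oscillating systems*, arXiv:2603.02067, 2026.

[Zyg.1] A. ZYGMUND, *Trigonometric Series*, Vol. II, Second Edition, Cambridge University Press, 1959.
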